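# THE STRENGTH OF THE TWO-SLOPE FACES OF CORNER POLYHEDRA

Claude

*Autonomous unpublished manuscript*

The two-slope theorem of Gomory and Johnson gives a large class of faces of the master corner polyhedron of a cyclic group. The relaxation defined by all these faces, together with their images under automorphisms, is compared with the polyhedron by the worst ratio of optimal values over non-negative costs. For a group of prime order $p$, this ratio is shown to be $\Theta(p^{1/4})$ for every right-hand side. When break points are allowed on a grid $m$ times as fine, it becomes $\Theta(1+p^{1/4}/\sqrt m)$. For a cyclic group of any order $n$, the ratio is at most $n^{1/3+o(1)}$. This exponent is attained for even $n$, where all the faces with at most $s$ slopes leave a ratio $\Omega((n/s)^{1/3})$ for some right-hand side.

## 1. Review of the problem

This paper measures how much of a corner polyhedron can be obtained from the two-slope theorem of Gomory and Johnson [9]. The earlier results used in the proofs are stated in this section.

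### 1.1. *The problem* $\mathrm P(G_n,u_0)$

Let $I$ be the reals modulo 1, and let $G_n$ be its subgroup of order $n\ge2$. For $u\in I$, write $\{u\}$ for the representative of $u$ in $[0,1)$ and $\|u\|$ for its distance from 0. Fix $u_0\in G_n$, $u_0\ne0$. A *solution* of $\mathrm P(G_n,u_0)$ is a non-negative integer function $t$ on $G_n$ with
$$\sum_u u\,t(u)=u_0 .$$
We think of it as a sum in which the term $u$ occurs $t(u)$ times. The convex hull of the solutions is Gomory's master corner polyhedron [8].

A *cost* is a function $\pi\ge0$ on $G_n$ with $\pi(0)=0$, and $\pi\cdot t=\sum\pi(u)t(u)$. It is *subadditive* if all its *slacks* $\pi(u)+\pi(v)-\pi(u+v)$ are non-negative. Let $\hat\pi(u)$ be the least cost of a sum equal to $u$. Then $\hat\pi$ is subadditive and $\hat\pi\le\pi$.

A cost is a *valid inequality* if $\hat\pi(u_0)\ge1$. The extreme valid inequalities are called *faces*; they are the non-trivial facets of the polyhedron. Every face $\phi$ is subadditive and satisfies
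$$\phi(u)+\phi(u_0-u)=1,\qquad u\in G_n, \tag{1.1}$$
by [9, Theorem 1.7].

### 1.2. *Two-slope faces*

The *slopes* of $\phi$ along a generator $b$ of $G_n$ are the distinct values of $\phi(u+b)-\phi(u)$. A *two-slope face* is a face with two slopes along some generator. Allowing every generator amounts to including all images under automorphisms.

**Theorem 1.1** [9, Theorems 1.9, 3.2, 3.3 and Corollary 3.4]. *A subadditive cost on $G_n$ which satisfies* (1.1) *and has two slopes along a generator $b$ is a face. If $b=1/n$, its straight-line interpolation gives a two-slope face of* $\mathrm P(G_{mn},u_0)$ *for every $m\ge1$.*

The results in [9] concern $b=1/n$. The first assertion follows for other $b$ by an automorphism.

Let $\mathcal F_m$ be the set of restrictions to $G_n$ of the two-slope faces of $\mathrm P(G_{mn},u_0)$. The exponentially many faces of [9, Example 4.6] lie in $\mathcal F_1$. Every continuous two-slope extreme function on $I$ with break points in $G_{mn}$ restricts to a member of $\mathcal F_m$.

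### 1.3. *The gap of a family of inequalities*

The *gap* of a family $\mathcal F$ of valid inequalities is the least $\lambda$ with the following property: if a real vector $t\ge0$ satisfies $\phi\cdot t\ge1$ for all $\phi\in\mathcal F$, then $\pi\cdot t\ge1/\lambda$ for every valid $\pi$. It is the worst ratio of the integer optimum to the optimum of the relaxation, and it is at least 1. This measure is due to Goemans [7]. It has been applied to intersection cuts in [1, 2]. Let $\gamma_m(n,u_0)$ denote the gap of $\mathcal F_m$.

Several results suggest that two-slope functions lose little. The two-step MIR faces are among them [4]. Basu, Hildebrand and Molinaro [3] proved that, for rational $u_0$, every continuous minimal valid inequality on $I$ is a uniform limit of two-slope extreme ones. The closest work to ours is that of Köppe and Zhou [10], who proved that every face of $\mathrm P(G_n,u_0)$ belongs to some $\mathcal F_m$. Their $m$ depends on the denominators of the face and on its least positive slack. We know of no earlier determination of the growth of $\gamma_m$, even for $m=1$.

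### 1.4. *Results*

The letters $c$ and $C$ denote positive absolute constants, which may change from one statement to the next. The number of divisors of $n$ is $d(n)=n^{o(1)}$.

**Theorem 1.2.** *For every prime $p$, every $u_0\ne0$ in $G_p$ and every $m\ge1$,*
$$c\left(1+\frac{p^{1/4}}{\sqrt m}\right)\le\gamma_m(p,u_0)\le C\left(1+\frac{p^{1/4}}{\sqrt m}\right).$$

**Theorem 1.3.** (i) *For all $n$, $u_0$ and $m$,*
$$\gamma_m(n,u_0)\le C\left(1+\big(d(n)^2n/m\big)^{1/3}\right).$$

(ii) *For every $n$ there is a $u_0$ such that $\gamma_m(n,u_0)\ge c\,n^{1/4}/\sqrt m$ for all $m$.*

(iii) *For every even $n$ and every $s\ge2$, there is a $u_0$ for which the family of all subadditive valid inequalities with at most $s$ slopes along some generator has gap at least $c(n/s)^{1/3}$. In particular, $\max_{u_0}\gamma_m(n,u_0)\ge c(n/m)^{1/3}$ for even $n$.*

Thus a bounded gap for all right-hand sides is first reached on a grid of order $p^{3/2}$ in the prime case, and of order $n^{2+o(1)}$ in the even case. For even $n$, the two bounds differ by a factor $O(d(n)^{2/3})$. For odd composite $n$, we only place the exponent between $1/4$ and $1/3$. The constants are not optimized.

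Section 2 shows that a two-slope face is, after scaling, congruent modulo 1 to a character, and gives a converse. Section 3 proves the upper bounds by rounding a given inequality to such a function. Section 4 gives the examples.

### 1.5. *Facts about finite groups*

A *character* is a homomorphism into $I$. Characters of subgroups extend to the whole group. For a set $B$, we write $\langle B\rangle$ for the subgroup it generates and $kB$ for the set of sums of $k$ of its elements. The following facts are standard.

(F1) A surjective homomorphism of finite cyclic groups takes a uniformly random generator to a uniformly random generator. The group $G_n$ has at least $n/d(n)$ generators, and they become uniformly distributed in $I$ as $n\to\infty$.

(F2) In an abelian group of order $g$, any $g$ terms have a non-empty subsum equal to zero. Hence every element is a sum of fewer than $g$ terms from any generating set.

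(F3) (Dirichlet) For $u\in I$ and real $J\ge1$, there is an integer $1\le j\le J$ with $\|ju\|<1/J$.

(F4) (Kneser; see [11, Chapter 4]) If $B$ is a non-empty subset of a finite abelian group and $K$ is the stabilizer of $kB$, then $|kB|\ge k|B+K|-(k-1)|K|$.

## 2. Two-slope faces and characters

### 2.1. *Properties of the families* $\mathcal F_m$

For a character $\chi$ of $G_n$ with $f=\{\chi(u_0)\}\ne0$, Gomory's mixed integer cut is
$$\mu_\chi(u)=\min\left(\frac{\{\chi(u)\}}{f},\ \frac{1-\{\chi(u)\}}{1-f}\right).$$
It is subadditive, satisfies (1.1), is at most 1, and vanishes on the kernel of $\chi$.

**Property 2.1.** *$\mu_\chi\in\mathcal F_1$, and $\mathcal F_1\subseteq\mathcal F_m$.*

**Proof.** Let $\chi(G_n)=G_q$. By (F1), some generator $b$ has $\chi(b)=1/q$, and $\mu_\chi$ has two slopes along $b$.

Next, let a face have two slopes along $b$. By (F1), $b=m\beta$ for a generator $\beta$ of $G_{mn}$. Apply the automorphism taking $\beta$ to $1/(mn)$, interpolate by Theorem 1.1, and undo the automorphism. This extends the face to a two-slope face on $G_{mn}$.

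**Property 2.2.** *For each $\phi\in\mathcal F_m$, there are a generator $b$ of $G_n$ and a number $\delta>0$ such that all slacks of $\phi$ are integer multiples of $\delta$, and*
$$\phi(b)+\phi(-b)\le m\delta .$$
*Moreover, $\phi$ has at most $m+1$ slopes along $b$.*

**Proof.** Regard $\phi$ as a face on $G_{mn}$ with two slopes along $\beta$. Subadditivity gives
$$-\phi(-\beta)\le\phi(u+\beta)-\phi(u)\le\phi(\beta), \tag{2.1}$$
and the bounds are attained at $u=-\beta$ and $u=0$. They are therefore the two slopes. Put $\delta=\phi(\beta)+\phi(-\beta)$. Then $\phi(j\beta)\equiv j\phi(\beta)\pmod\delta$ for all $j\ge0$, so every slack is a multiple of $\delta$. With $b=m\beta$, the other assertions follow by adding $m$ consecutive differences.

### 2.2. *Completing a lift to a face*

A *lift* of a character $\chi$ is a cost $\psi$ with $\psi(u)\equiv\chi(u)\pmod1$ for all $u$. The next lemma turns suitable lifts into faces. Its proof adapts the argument that a numerical semigroup which is maximal among those omitting a given odd integer is symmetric [6].

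**Lemma 2.3.** *Let $\theta$ be a character of $G_n$, and let $\psi$ be a lift of $2\theta$ whose zeros lie in the kernel of $\theta$. Suppose that $\psi(b)+\psi(-b)=1$ for a generator $b$, and that $\hat\psi(u_0)\ge r\ge4$. Then there is a two-slope face $\phi\le2\psi/r$.*

**Proof.** Choose $F\in(r-2,r]$ with $F/2\equiv\theta(u_0)\pmod1$. Consider the lifts $\rho\le\psi$ of $2\theta$ which have their zeros in the kernel of $\theta$ and satisfy $\hat\rho(u_0)\ge F$. They form a finite non-empty set. Let $\rho$ be a minimal member. Since $\hat\rho$ is also a member, $\rho$ is subadditive.

For every $v$, the number $\rho(v)+\rho(u_0-v)-F$ is a non-negative integer. Suppose it is positive. Exchanging $v$ and $u_0-v$ if necessary, we have $\rho(v)\ge(F+1)/2$. Lower $\rho(v)$ by 1 to obtain a lift $\rho'$ with $\rho'(v)\ge(F-1)/2>0$. By minimality, some solution $t$ has $\rho'\cdot t<F$. Since $\rho'\cdot t\equiv F\pmod 1$, in fact $\rho'\cdot t\le F-1$.

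Clearly $t(v)\ne0$. If $t(v)=1$, then $\rho'\cdot t\ge\rho(v)-1+\rho(u_0-v)\ge F$. Hence $t(v)=2$, $\rho'(v)=(F-1)/2$, and all other terms of $t$ have cost zero. Those terms lie in the kernel of $\theta$, so
$$\theta(u_0)=2\theta(v)\equiv(F-1)/2\pmod 1,$$
contrary to the choice of $F$.

Thus $\phi=\rho/F$ satisfies (1.1). The slopes of $\rho$ along $b$ are congruent modulo 1, and as in (2.1) they lie in an interval of length at most 1. There must be more than one, because the differences around the cycle sum to zero and $\rho\ne0$. So there are exactly two, and $\phi$ is a face by Theorem 1.1. Since $F\ge r/2$, the lemma follows.

## 3. Approximating a valid inequality by a two-slope face

### 3.1. *Choosing the generator*

We first estimate the loss caused by imposing the condition $\psi(b)+\psi(-b)=1$. Put $\Delta=d(n)^2$.

**Lemma 3.1.** *There is an absolute constant $C_0$ with the following property. If $\psi$ is a lift of a character $\theta$ of $G_n$, $2\theta\ne0$, and $\hat\psi(u_0)\ge R\ge C_0\Delta$, then some $\phi\in\mathcal F_m$ satisfies*
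$$\phi\le C\left(1+\sqrt{\Delta R/m}\right)\psi/R .$$

**Proof.** By (F1), there is an absolute $\eta>0$ such that, for every $q\ge2$, at least half the generators $a$ of $G_q$ have $\|a\|\ge\eta$. Take $C_0=400/\eta$, and put
$$r=\min\left(R,\ \tfrac15\sqrt{\eta mR/\Delta}\right)\ge4,\qquad B=\{u\in G_n:\hat\psi(u)<r\}.$$
It suffices to find $\phi\le4\psi/r$. If $u_0\notin\langle B\rangle$, take a character $\chi$ vanishing on $B$ but not at $u_0$. Then $\mu_\chi\le\psi/r$.

Suppose $u_0\in\langle B\rangle$, and let $k=\lfloor R/r\rfloor$. Since $0\in B$ and $u_0\notin kB$, the stabilizer $K$ of $kB$ does not contain $B$. Hence $|B+K|\ge2|K|$, and (F4) gives
$$|B|\le2n/k\le4nr/R .$$

Extend $\theta$ to $G_{mn}$. Let $\beta$ be a uniformly random generator of $G_{mn}$, and put $b=m\beta$ and $J=r/(\eta m)$. An equation $ib=v$ has at most $\gcd(i,n)$ solutions $b\in G_n$, and
$$\sum_{1\le i\le J}\gcd(i,n)\le\sum_{a\mid n}a\lfloor J/a\rfloor\le J\,d(n).$$
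By (F1), the probability that $u_0-ib\in B$ for some $0<|i|\le J$ is therefore at most
$$\frac{2J\Delta|B|}{n}\le\frac{8\Delta r^2}{\eta mR}<\frac12 .$$
Also $u_0\notin B$. We can thus fix $\beta$ so that $\|2\theta(\beta)\|\ge\eta$ and $u_0-ib\notin B$ for all $|i|\le J$.

Define a lift $\psi_1$ of $2\theta$ on $G_{mn}$ as follows. Put $\psi_1(\pm\beta)=\{\pm2\theta(\beta)\}$, and put $\psi_1=2\psi$ on $G_n\setminus\{\pm\beta\}$. At the remaining points, use any value at least $r$ in the required class modulo 1. Then $\psi_1\le2\psi$ on $G_n$, the zeros of $\psi_1$ lie in the kernel of $\theta$, and $\psi_1(\beta)+\psi_1(-\beta)=1$.

A solution of cost less than $r$ could use only $\pm\beta$ and elements of $G_n$. Its net number of terms $\beta$ would be $mi$ for an integer $i$ with $|i|\le J$. Its other terms would sum to $u_0-ib\notin B$ and so cost at least $2r$, which is impossible. Hence $\hat\psi_1(u_0)\ge r$, and Lemma 2.3, applied in $G_{mn}$, completes the proof.

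### 3.2. *The elements of small cost*

Rounding a cost upward to a lift is harmless where the cost is large. The next lemma will show that the elements of small cost behave like points on a line. It is a rectification statement in the spirit of Freiman's theory (compare [5]), and we prove it directly.

**Lemma 3.2.** *Let $L\ge h$ be positive integers with $hL\ge28n$. Let $A\subseteq G_n$ contain 0 and an element $x$ of order $q>L$. Suppose that $u_0\in H=\langle A\rangle$, and that $u_0-jx\notin2hA$ for $0\le j\le L$.*

*Then there is a real function $e$ on $A$, with $e(0)=0$ and $e(x)=1$, having the following property. The subgroup $\tilde H$ of $H\times\mathbb R$ generated by the pairs $\tilde y=(y,e(y))$, $y\in A$, contains $\mathbb Z\tilde x$ with finite index $g$, and*
$$g\le2n/L,\qquad g\,|e(y)|\le2n/h\quad(y\in A).$$

**Proof.** Put $Q=n/L$. Then $h\ge28Q$, and $L\ge8$ because $L^2\ge56$.

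Form the group $X=(H\times\mathbb R)/\mathbb Z(x,-1)$, which contains $H$. The image of $\mathbb R$ in $X$ is a circle $S$ of length $q$. The integer $j$ represents $jx$, and these are the only points of $H$ on $S$. The quotient $X/S\cong H/\langle x\rangle$ has order $\nu\le n/q\le Q$. By (F2), some $z\in hA$ has $u_0-z\in S$. The hypothesis now shows that $hA$ misses the closed arc
$$u_0-z-[0,L]\subset S. \tag{3.1}$$

For $y\in A$, apply (F3) to the point $\nu y$ of $S$, with $J=8q/L$. We obtain an integer $a=a(y)$ and a real number $e(y)$ such that
$$1\le a\le8Q,\qquad |a\,e(y)|\le L/8,\qquad ay=a\,e(y)\ \text{ in }X.$$
For $y=0$ and $y=x$, take $a=1$, with $e(0)=0$ and $e(x)=1$. The element $\tau(y)=y-e(y)$ of $X$ has order dividing $a$.

For $A'\subseteq A$, the finite group $\Gamma=\langle\tau(A')\rangle$ meets $S$ in equally spaced points. Call their spacing $\sigma$. For $A'=\{x\}$ we have $\sigma=q$. Choose $A'$ maximal subject to $x\in A'$ and $\sigma\ge L/2$. Put $g=|\Gamma|$ and $E=\max_{y\in A'}|e(y)|$. Then
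$$g\le\nu q/\sigma\le n/\sigma\le2Q .$$
By (F2), each point of $\Gamma\cap S$ is within $gE$ of a point of $gA\cap S$. So $gA$ meets every closed arc of length $\sigma+2gE$.

(i) We bound $E$. Let $y\in A'$ attain $E$, and orient $S$ by the sign of $e(y)$. Start from a point of $gA$ at most $\sigma+2gE$ before the arc (3.1), and add $ay$ repeatedly, $\lfloor(h-g)/a\rfloor$ times. The points obtained lie in $hA$. They advance by at least $(h-10Q)E$ in all, in steps of at most $L/8$. They can neither enter nor jump over the arc, so
$$(h-10Q)E\le\sigma+4QE .$$
Thus $E\le2\sigma/h$, and $gE\le2n/h\le L/14$.

(ii) We show that $A'=A$. If $y\in A\setminus A'$, then $\Gamma+\langle\tau(y)\rangle$ meets $S$ with spacing less than $L/2$. Each of these points is within $gE+L/8$ of a point of $(g+a(y))A\subseteq hA$. Therefore $hA$ meets every closed arc of length $L/2+2(L/14+L/8)$. This length is less than $L$, contradicting (3.1).

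Finally, the map $(u,\xi)\mapsto u-\xi$ from $\tilde H$ to $X$ has image $\Gamma$ and kernel $\mathbb Z\tilde x$. The index is therefore $g$, and the lemma is proved.

### 3.3. *Rounding a valid inequality*

**Lemma 3.3.** *Let $\pi$ be a subadditive cost with $\pi(u_0)=1$, and let $L\ge h$ be positive integers with $hL\ge28n$. Then at least one of the following holds.*

(a) *There is a lift $\psi$ of a character $\theta$, with $2\theta\ne0$, such that $\psi\le9L\pi$ and $\hat\psi(u_0)\ge L/2$.*

(b) *There is a two-slope face $\phi\le\lambda\pi$, where $\lambda=13$ if $n$ is prime and $\lambda=8h$ otherwise.*

**Proof.** Put
$$A=\{u:\pi(u)\le1/(8h)\},\qquad A_0=\{u:\pi(u)\le1/(8L)\},\qquad Z=\langle A_0\rangle .$$
For $u\notin A_0$, rounding $L\pi(u)$ upward to any prescribed class modulo 1 gives at most $9L\pi(u)$.

(i) Suppose first that $\pi\le1/2$ on $Z$. Then $u_0\notin Z$. Let $\theta$ be a character with kernel $Z$. If $Z$ has index 2, then $\pi\ge1/2$ off $Z$, and $\mu_\theta\le2\pi$ gives (b).

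Otherwise $2\theta\ne0$. Put $\psi=0$ on $A_0$, and elsewhere round $L\pi$ upward to a lift of $\theta$. In any solution, the terms from $A_0$ have a sum $v\in Z$, and the others cost at least $L\pi(u_0-v)\ge L/2$. This gives (a).

(ii) From now on, let $z\in Z$ have $\pi(z)>1/2$. We prepare for the use of Lemma 3.2.

Some $x\in A_0$ has order $q>L$. If not, build $Z$ by adjoining elements of $A_0$ one at a time, with successive indices $2\le d_i\le L$. Their product is at most $n\le L^2$. Since $(d-1)/\log d$ is increasing, $z$ is a sum of at most
$$\sum(d_i-1)\le\frac{L-1}{\log L}\sum\log d_i\le2L$$
elements of $A_0$. This would give $\pi(z)\le1/4$.

By (F2), $z$ is the sum of fewer than $n/L$ elements of $A_0$ and a multiple of $x$. Since $n/(8L^2)\le1/224$,
$$\pi(j_0x)>1/4\quad\text{for some }0\le j_0<q. \tag{3.2}$$

If $u_0\notin H=\langle A\rangle$, then $n$ is composite. A character $\chi$ vanishing on $H$ but not at $u_0$ then gives $\mu_\chi\le8h\pi$, which is (b). So assume $u_0\in H$. Lemma 3.2 applies, because $2h/(8h)+L/(8L)<1$. With $E=\max_A|e|\ge1$, it gives
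$$\frac g{8h}\le\frac1{112},\qquad\frac{gE}{8L}\le\frac1{112}. \tag{3.3}$$

The subgroup generated by $q\tilde x=(0,q)$ has index $gq$ in $\tilde H$. Hence the kernel of the projection $\tilde H\to H$ is $\{0\}\times T\mathbb Z$, where $T=|H|/g$. There is therefore a character $\chi$ of $H$ such that
$$\tilde H=\{(u,\xi):u\in H,\ \xi/T\equiv\chi(u)\ (\mathrm{mod}\ 1)\}.$$
Extend $\chi$ to $G_n$.

(iii) Suppose that $e\ge0$ on $A_0$. Let $\kappa$ be the minimum of $\pi(y)/e(y)$ over $y\in A_0$ with $e(y)>0$, attained at $w$. We have $gw=kx$, where $k=g\,e(w)$ is a positive integer at most $gE$. Dividing $j$ by $k$ and using (3.3), we get
$$\pi(jx)\le\kappa j+1/112,\qquad j\ge0. \tag{3.4}$$

Given terms $y_i\in A_0$, delete subsums of the $\tilde y_i$ lying in $\mathbb Z\tilde x$ until fewer than $g$ terms remain. The deleted terms sum to $j\tilde x$, where $0\le j\le\sum e(y_i)$. By (3.3) and (3.4),
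$$\pi\Big(\sum y_i\Big)\le\kappa\sum e(y_i)+1/56. \tag{3.5}$$

By (3.2) and (3.4), $\kappa q>1/5$. Also $T\ge q/g$ and $L/g\ge14$, so $\kappa LT>1$. We can thus choose $\alpha\in[\kappa L,2\kappa L]$ with $\alpha T$ an integer. Put $\theta=(\alpha T)\chi$. Then $\theta(x)\equiv\alpha$ and $0<\alpha\le2L\pi(x)\le1/4$, so $2\theta\ne0$.

Define $\psi(y)=\alpha e(y)\le2L\pi(y)$ on $A_0$, and elsewhere round $L\pi$ upward to a lift of $\theta$. If the terms from $A_0$ in a solution have sum $v$, then (3.5) shows that the solution costs at least
$$L(\pi(v)-1/56)+L\pi(u_0-v)\ge L/2 .$$
This gives (a).

(iv) Suppose that $e(x')<0$ for some $x'\in A_0$. Let $\kappa^+$ and $\kappa^-$ be the minima of $\pi(y)/|e(y)|$ over the $y\in A$ with $e(y)>0$ and $e(y)<0$, respectively. Put $\ell(\xi)=\max(\kappa^+\xi,-\kappa^-\xi)$, so that $\ell(e(y))\le\pi(y)$ on $A$. We claim that
$$\pi(u)\le\ell(\xi)+1/28,\qquad(u,\xi)\in\tilde H. \tag{3.6}$$

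By subtracting copies of an element attaining $\kappa^+$ or $\kappa^-$, at a cost of at most $\ell(\xi)$, we can bring the second coordinate into $[-E,E]$. It remains to show that $\pi(u)\le1/28$ when $|\xi|\le E$.

Write $(u,\xi)$ as a sum of fewer than $g$ terms $\tilde y$ and an integer multiple of $\tilde x$. Since $g\tilde x'$ is a negative multiple of $\tilde x$, every integer multiple of $\tilde x$ is a sum of copies of $\tilde x$ and $\tilde x'$.

Order all these terms so that the second coordinate of each partial sum stays in $[-E,E]$. To do so, take a term with $e\le0$ when that coordinate is positive, and one with $e\ge0$ otherwise. When this is no longer possible, the coordinate moves monotonically to $\xi$.

At most $g(2E+1)\le3gE$ points of $\tilde H$ have second coordinate in $[-E,E]$. After deleting the terms between equal partial sums, at most $3gE$ terms remain. Fewer than $g$ of them lie outside $A_0$. Now (3.3) gives $\pi(u)\le4/112$, which proves (3.6).

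Let $f=\{\chi(u_0)\}$. Applying (3.6) to $(u_0,Tf)$ and $(u_0,T(f-1))$ yields
$$\kappa^+Tf\ge27/28,\qquad\kappa^-T(1-f)\ge27/28. \tag{3.7}$$
Hence $f\ne0$, and for $y\in A$,
$$\mu_\chi(y)\le\max\left(\frac{e(y)}{Tf},\ \frac{-e(y)}{T(1-f)}\right)\le2\ell(e(y))\le2\pi(y).$$
Off $A$ we have $\mu_\chi\le1\le8h\pi$. This gives (b) for composite $n$.

(v) It remains to treat case (iv) for prime $n$. Here $n>L\ge8$, so $n$ is odd. Also $T=n/g$, and $\chi$ is injective. If $\chi(b)=1/n$, then $\tilde H=\mathbb Z(b,1/g)$. Each $y\in A$ is therefore $j_yb$, where $j_y=g\,e(y)$ is an integer.

Put $\pi^\pm=\kappa^\pm/g$ and $\delta=\pi^++\pi^-$. The elements $x$ and $x'$ show that $\delta\le1/(4L)$, and then (3.7) gives $n\pi^\pm/\delta\ge2$. So there are positive integers $k^+$ and $k^-$ with
$$k^++k^-=n,\qquad\frac{\pi^\pm}{2\delta}\le\frac{k^\pm}n\le\frac{2\pi^\pm}\delta .$$

Define a lift $\psi$ of $k^+\chi$ as follows. For $y\in A$, put $\psi(y)=k^\pm|j_y|/n$, using the sign of $j_y$. Off $A$, where $\pi\ge\delta/2$, round $\pi/\delta$ upward. Finally, lower $\psi(\pm b)$ to their least possible values $k^\pm/n$. Then $\psi\le3\pi/\delta$ and $\psi(b)+\psi(-b)=1$.

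Each term from $A\cup\{\pm b\}$ is of the form $ib$ with cost at least $\ell(i/g)/(2\delta)$. In a solution, let these integers $i$ have sum $j$. By the subadditivity of $\ell$ and (3.6), the solution costs at least
$$\frac{\pi(jb)-1/28}{2\delta}+\frac{\pi(u_0-jb)}\delta\ge\frac{27}{56\delta}>4 .$$
Since $n$ is odd, $k^+\chi=2\theta$ for a character $\theta$ with the same kernel. Lemma 2.3, with $r=27/(56\delta)$, gives a two-slope face $\phi\le13\pi$. This completes the proof.

### 3.4. *The upper bounds*

The upper bounds hold in a stronger form, in which each valid inequality is approximated by a single member of $\mathcal F_m$.

**Theorem 3.4.** *For every valid inequality $\pi$ for* $\mathrm P(G_n,u_0)$ *and every $m\ge1$, there is a $\phi\in\mathcal F_m$ with*
$$\phi\le C\big(1+(\Delta n/m)^{1/3}\big)\pi .$$
*If $n$ is prime, there is one with $\phi\le C(1+n^{1/4}/\sqrt m)\pi$.*

**Proof.** Replacing $\pi$ by $\hat\pi/\hat\pi(u_0)\le\pi$, we may apply Lemma 3.3. In case (a), provided $L\ge2C_0\Delta$, Lemma 3.1 with $R=L/2$ gives
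$$\phi\le C\big(1+\sqrt{\Delta L/m}\big)\pi .$$
In case (b), the face lies in $\mathcal F_m$ by Property 2.1.

For prime $n$ we have $\Delta=4$, and we take $h=L=\lceil C_1\sqrt n\rceil$ with $C_1$ a large absolute constant. For general $n$, take
$$h=\lceil(\Delta n/m)^{1/3}\rceil,\qquad L=\lceil C_1n/h\rceil .$$
Both $\Delta$ and $h$ are $O(\sqrt n)$, so all the conditions on $L$ hold when $C_1$ is large. Since $\Delta L/m\le2C_1h^2$, the theorem follows.

## 4. Problems with a large gap

In this section, $G_n$ is identified with the integers modulo $n$. Each example gives a valid inequality $\pi$ and a real vector $t\ge0$ which satisfies the whole family under study. The gap is then at least $1/(\pi\cdot t)$.

### 4.1. *A single generator*

We first show why automorphisms must be allowed.

**Example 4.1.** Let $n\ge5$ be odd, and let $u_0=1$. If a face $\phi$ has two slopes along $b=1$, its slacks are multiples of $\phi(1)+\phi(-1)\ge1$, by the proof of Property 2.2. The slack $\phi(2)+\phi(-2)$ is positive because 2 generates the group. So the vector with $t(2)=t(-2)=1$, and zero elsewhere, satisfies all these faces. Every solution using only $\pm2$ has at least $(n-1)/2$ terms. These faces therefore leave a gap of at least $(n-1)/4$.

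### 4.2. *The exponent* 1/4

**Example 4.2.** Let $n\ge9$ and $N=\lfloor\sqrt n/3\rfloor$, so that $9N^2\le n\le36N^2$. Put
$$u_0=6N+1,\qquad V=\{4N,4N+1,\dots,6N\}.$$
Let $\pi=1/N$ on $V\cup\{-1\}$, and let $\pi=1$ at the other non-zero elements.

This $\pi$ is valid. A solution of cost less than 1 would have fewer than $N$ terms, all in $V\cup\{-1\}$. Their sum as integers differs from $u_0$ by less than $n$, and so must equal $u_0$. With at most one term from $V$, that sum is at most $6N$. With two or more, it exceeds $7N+1$.

Let $m\le N$, and put
$$J=\sqrt{N/m},\qquad M=4000\sqrt{Nm},\qquad K=\lceil\sqrt N\rceil .$$
Let $W=V\cap\{6N,6N-K,6N-2K,\dots\}$, so that $|W|\le3\sqrt N$. Let $t$ have mass $M$ at $-1$, mass $M$ spread evenly over $V$, and a further mass 4 at each point of $W$. Then
$$\pi\cdot t\le8012\sqrt{m/N}. \tag{4.1}$$

**Lemma 4.3.** *In Example* 4.2, *$\phi\cdot t\ge1$ for every $\phi\in\mathcal F_m$.*

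**Proof.** Suppose $\phi\cdot t<1$. Then $\phi(-1)<1/M$, the mean of $\phi$ on $V$ is less than $1/M$, and $\phi<1/4$ on $W$. Each element of $V$ is an element of $W$ plus fewer than $K$ copies of $-1$. Hence $\phi\le1/2$ on $V$.

An integer $z\in[9N,11N]$ has at least $N+1$ ordered representations as a sum of two elements of $V$. Averaging over them gives $\phi(z)\le4/M$. Every integer $z\ge45N$ lies in some interval $[9kN,11kN]$, and so
$$\phi(z)\le\frac z{NM},\qquad z\ge45N. \tag{4.2}$$

We next show that
$$\phi(z)+\phi(-z)\ge1/40,\qquad1\le z\le n/J. \tag{4.3}$$
If $z\le2N$, then $u_0-z\in V$, and $\phi(z)\ge1/2$. If $z>2N$, then $45N\le u_0+20z\le23z$. By (4.2) and $JM=4000N$,
$$\phi(u_0+20z)\le\frac{23n}{JNM}\le\frac{828}{4000}<\frac12 .$$
Thus $20\phi(-z)\ge1/2$, which proves (4.3).

Take $b$ and $\delta$ from Property 2.2. By (F3), $jb\equiv\pm z$ for some $1\le j\le J$ and $0\le z<n/J$. Here $z\ne0$, because $b$ is a generator and $j<n$. By (4.3) and subadditivity, $Jm\delta\ge1/40$, that is, $\delta\ge100/M$.

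By (4.2), the slacks
$$\phi(z)+\phi(-1)-\phi(z-1)\quad(45N<z\le90N),\qquad2\phi(45N)-\phi(90N)$$
are all at most $91/M$. They are non-negative multiples of $\delta$, so they vanish. Therefore
$$\phi(45N)=\phi(90N)+45N\phi(-1)=2\phi(45N)+45N\phi(-1).$$
It follows that $\phi(-1)=0$. Then $\phi$ vanishes on the whole group, contradicting $\phi(u_0)=1$. The lemma is proved.

Lemma 4.3 and (4.1) give Theorem 1.3(ii). When $n<9$ or $m>N$, that assertion follows from $\gamma_m\ge1$.

For prime $n$, the automorphisms of $G_n$ act transitively on the non-zero elements, and by (F1) they extend to $G_{mn}$. So $\gamma_m(n,u_0)$ does not depend on $u_0$. Together with Theorem 3.4, this proves Theorem 1.2.

### 4.3. *The exponent* 1/3

For even $n$, the elements $\pm2$ can be made cheap without making any generator cheap. This allows a larger gap, against a larger family of inequalities.

**Example 4.4.** Let $n$ be even, let $s\ge2$, and suppose $\varepsilon=(s/n)^{1/3}\le1/416$. Put $N=\lceil\varepsilon n/8\rceil\le\varepsilon n/4$ and $u_0=50N$. Define
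$$D=\{z\text{ even}:|z|\le N\},\qquad Y_k=\{z\text{ odd}:|z|\le k\}\cup\{n/2+z:|z|\le k\},$$
$$V=(20N+D)\cup(30N+Y_{2N}).$$
Then $|D|\ge N$ and $|V|\le9N$. Let $\pi(\pm2)=1/N$, let $\pi=64N/n$ on $V$, and let $\pi=1$ at the other non-zero elements.

To see that $\pi$ is valid, consider a solution of cost less than 1. It has fewer than $N$ terms $\pm2$, fewer than $n/(64N)$ terms from $V$, and no other non-zero terms. Each term from $V$ is $v$ or $v+n/2$, with $v$ in $[19N,21N]$ or $[28N,32N]$.

The integer sum of these $v$ and the terms $\pm2$ differs from $u_0$ by less than $n/2$. It is congruent to $u_0$ modulo $n/2$, so it equals $u_0$. Thus $48N<\sum v<52N$, which forces exactly one $v$ from each of the two intervals. The congruence modulo $n$ then shows that the second term does not contain $n/2$. That term is therefore odd, while all the other terms and $u_0$ are even. This is impossible.

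Put $J=n/(2N)$. Let $t(\pm2)=2Js$, let $t=2/N$ on $V$, and let $t=0$ elsewhere. Then
$$\pi\cdot t\le\frac{2ns}{N^2}+\frac{1152N}n\le416\,\varepsilon. \tag{4.4}$$

**Lemma 4.5.** *In Example* 4.4, *$\phi\cdot t\ge1$ for every subadditive valid inequality $\phi$ with at most $s$ slopes along some generator $b$.*

**Proof.** Suppose $\phi\cdot t<1$. For $z\in Y_N$ and $a\in D$,
$$u_0+z=(20N+a)+(30N+z-a).$$
As $a$ varies, the $2|D|$ summands are distinct elements of $V$. Since $\sum_{v\in V}\phi(v)<N/2$, subadditivity gives
$$\phi(u_0+z)<1/2,\qquad z\in Y_N. \tag{4.5}$$

Let $j\ge1$ be least such that $jb$ is within $N$ of a multiple of $n/2$. By (F3), $j\le J$. We claim that $jb\in Y_N$. Otherwise $jb\equiv z\pmod n$ for an even $z$ with $|z|\le N$. Since $b$ is odd, $j$ is even. Then $(j/2)b\equiv z/2\pmod{n/2}$, contrary to the minimality of $j$.

The slope $\phi(u+b)-\phi(u)$ changes by at most $\phi(2)+\phi(-2)<1/(2Js)$ when $u$ is increased by 2. It takes at most $s$ values. On each parity class, any two of its values therefore differ by less than $1/(2J)$.

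Adding $j$ consecutive slopes, we find that the values of $\phi(u+jb)-\phi(u)$ at the even elements $u=0$ and $u=u_0$ differ by less than $1/2$. The first value is non-negative. The second is less than $-1/2$, by (4.5) and $\phi(u_0)\ge1$. This contradiction proves the lemma.

Lemma 4.5 and (4.4) give a gap of at least $(n/s)^{1/3}/416$. The same bound is trivial when $\varepsilon>1/416$. By Property 2.2, the choice $s=m+1$ covers $\mathcal F_m$. This proves Theorem 1.3(iii).
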